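# Accelerated Tseng algorithms for angle-bounded variational inclusions in Banach spaces, with sharp exponents in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Lipschitz monotone operator that is angle-bounded with a known angle $\theta\in(0,\pi/2)$, and let $B$ be maximal monotone. In smooth $q$-uniformly convex spaces, we construct a relaxed inertial Tseng algorithm that reduces the restricted gap of the inclusion $0\in(A+B)u$ to $O(N^{-(1+2/q-2\theta/\pi)})$ in $N$ steps. For variational inequalities on bounded closed convex sets, a projection-free variant attains $O(N^{-(1-2\theta/\pi)})$ in every Banach space. Matching lower bounds determine the optimal exponent of deterministic algorithms in $L_p[0,1]$ and $\ell_p$ for all $1\le p\le\infty$, and the exact order for $1<p\le2$. The same results hold for $m$-cyclically monotone Lipschitz operators, $m\ge3$, with $\theta=\pi/m$. In 2-uniformly convex spaces with a Hölder continuous duality map, an anchored version converges strongly for solvable inclusions, with an accelerated residual bound.

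*Key words and phrases.* Tseng algorithm, relaxation, inertia, angle-bounded operator, cyclic monotonicity, oracle complexity.

## 1. Introduction

Let $E$ be a real Banach space, $A:E\to E^*$ monotone and $L$-Lipschitz, and $B:E\to2^{E^*}$ maximal monotone. We consider the variational inclusion problem

$$\text{find } u\in E \text{ such that } 0\in(A+B)u. \tag{1.1}$$

We measure accuracy by the restricted gap (cf. [19])

$$G_R(x)=\sup\{\langle x-u,Au+b\rangle:\ \|u\|\le R,\ b\in Bu\}.$$

Tseng [22] added a second forward step to the forward-backward algorithm, and thereby solved (1.1) in Hilbert spaces without inverse strong monotonicity. Shehu [21] carried the method to 2-uniformly convex and uniformly smooth spaces. In that setting, Adamu, Kumam, Kitkuan and Padcharoen [1] asked whether relaxation and inertia can serve to accelerate such splittings. They gave strong convergence theorems, allowing also a fixed point constraint, and compared their methods numerically with FISTA [7]. They did not obtain rates.

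Rates are classical at two extremes.

- For general monotone Lipschitz operators in Hilbert spaces, the gap can be reduced at the rate $N^{-1}$ [16, 17], and no faster in high dimension [20].
- For Lipschitz gradients of convex functions, inertia gives the rate $N^{-2}$ in function values [7]. On high-dimensional $\ell_p$ balls, $p\ge2$, the optimal exponent is $1+2/p$; see Guzmán and Nemirovski [13].

Between the extremes lie the $m$-cyclically monotone operators [3] and the angle-bounded operators of Amann [2] and of Brézis and Browder [8].

**Remark 1.1.** The acceleration results for non-gradient operators closest to ours use additional structure. Chen, Lan and Ouyang [9], and recently Lee, Ryu and Yun [15], use a decomposition into a gradient and a monotone remainder. Polynomial methods exploit the numerical range or the spectrum [4, 6], but they concern linear problems or local convergence in Euclidean spaces.

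**Question.** How much can relaxation and inertia accelerate Tseng's algorithm for a nonlinear angle-bounded operator that is accessible only through its values? How does the answer depend on the space?

Our purpose is to answer this question. For $2\le q\le\infty$, put

$$s_q=1+\frac2q-\frac{2\theta}{\pi}.$$

We obtain the rate $N^{-s_q}$ in smooth $q$-uniformly convex spaces (Theorem 3.1), and the rate $N^{-s_\infty}$ for bounded variational inequalities in every Banach space (Theorem 3.2). In $L_p[0,1]$ and $\ell_p$, no deterministic algorithm has a better exponent (Theorem 3.4 and Corollary 3.1). Theorem 3.3 gives a strongly convergent version when $q=2$ and the duality map is Hölder continuous. The algorithms take $\theta$ and $L$ as inputs.

Several ideas are borrowed. Factorizing a positivity inequality into causal parts goes back to Zames and Falb [25]. Representing a nonsymmetric jump operator by an extension to a half-plane is studied in [14]. For gradients, acceleration by feeding averages to a predictive method appears in [23]. Our lower bound uses a resisting oracle [18], smoothing in the spirit of [13], and a counting argument modelled on the sparse vector technique [10].

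## 2. Preliminaries

Throughout, $0<\theta<\pi/2$, $\tau=\tan\theta$ and $\rho=1-\theta/\pi$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\theta$.

**Definition 2.1.** A monotone Lipschitz map $A:E\to E^*$ is *$\theta$-angle-bounded* if, for every ellipse $z(t)=x+u\cos t+v\sin t$ with $x,u,v\in E$,

$$\int_0^{2\pi}\langle z'(t),Az(t)\rangle\,dt\le\tau\int_0^{2\pi}\langle z(t)-x,Az(t)\rangle\,dt. \tag{2.1}$$

A map $A$ is *$m$-cyclically monotone* if $\sum_{i=1}^m\langle x_i-x_{i+1},Ax_i\rangle\ge0$ whenever $x_{m+1}=x_1$.

Both properties are preserved by positive multiples, by averages, and by passing to $x\mapsto U^*A(Ux+x_0)+x_0^*$ with $U$ bounded and linear. Both can be checked on the compressions of $A$ to finite-dimensional subspaces.

**Lemma 2.1.** *If $E$ is finite-dimensional, a monotone Lipschitz map $A$ is $\theta$-angle-bounded if and only if, for almost every $x$ and all $u,v$,*

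$$|\langle v,A'(x)u\rangle-\langle u,A'(x)v\rangle|\le\tau\big(\langle u,A'(x)u\rangle+\langle v,A'(x)v\rangle\big). \tag{2.2}$$

*In any $E$, an $m$-cyclically monotone Lipschitz map with $m\ge3$ is $(\pi/m)$-angle-bounded.*

*Proof.* Shrinking the ellipse to a point of differentiability, and exchanging $u$ and $v$, gives (2.2). Conversely, the mollifications of $A$ satisfy (2.2) everywhere, hence (2.1) by Green's formula, and they converge uniformly to $A$.

For the last claim, pass to a finite-dimensional compression and use the cycle $x+\varepsilon(u\cos\frac{2\pi i}m+v\sin\frac{2\pi i}m)$. Letting $\varepsilon\to0$ gives (2.2) with the constant $(1-\cos\frac{2\pi}m)/\sin\frac{2\pi}m=\tan\frac\pi m$. ∎

For linear maps, (2.2) is the classical angle-boundedness condition, and its link with cyclic monotonicity is due to Asplund [3].

For smooth $E$ and $2\le q<\infty$, let $J_q$ be the gradient of $\|\cdot\|^q/q$, write $J=J_2$, and set

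$$\phi_q(x,y)=\tfrac1q\|x\|^q-\tfrac1q\|y\|^q-\langle x-y,J_qy\rangle.$$

Direct computation gives

$$\langle y-u,J_qv-J_qv'\rangle=\phi_q(u,v)-\phi_q(u,v')-\phi_q(y,v)+\phi_q(y,v'). \tag{2.3}$$

**Lemma 2.2** ([5, 24]). *Let $E$ be smooth and $q$-uniformly convex. There is $\mu>0$ such that $\phi_q(x,y)\ge\mu\|x-y\|^q$ for all $x,y$. The map $J_q$ is bijective, $(J_q+\lambda B)^{-1}$ is single valued and everywhere defined for $\lambda>0$, and $A+B$ is maximal monotone.*

Numbers $p_j\ge0$, $j\in\mathbb Z$, with $\sum p_j<1$ define a *killed random walk* $(Y_k)$. At each step it moves by $j$ with probability $p_j$ and dies with the remaining probability. For $Y_0=0$, let $-H$ be its first negative position, with $H=\infty$ if there is none. Expectations involving $Y_k$ are restricted to survival until time $k$.

**Lemma 2.3** (Spitzer–Baxter identity, [11, Ch. XVIII]). *For $\lambda>0$,*

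$$1-\mathbb E e^{-\lambda H}=\exp\Big(-\sum_{k\ge1}\frac1k\,\mathbb E[e^{\lambda Y_k};\,Y_k<0]\Big).$$

## 3. Main results

### 3.1. The relaxation and inertial parameters

We first turn angle-boundedness into an inequality along sequences.

**Lemma 3.1.** *For each $\gamma\in(0,1]$ there is a killed random walk with the following properties.*

(i) *$\sum p_j\le1-\gamma/4$, $\ \sum p_je^{-\gamma j}<1$, and $p_{-j}\ge cj^{-4}$ for $1\le j\le1/\gamma$.*

(ii) *Let $A$ be $\theta$-angle-bounded on a finite-dimensional space, with $A0=0$. If $\sum_{t\in\mathbb Z}e^{\gamma t}\|x_t\|^2<\infty$, then*

$$\sum_te^{\gamma t}\Big\langle x_t-\sum_jp_jx_{t+j},\,Ax_t\Big\rangle\ge0. \tag{3.1}$$

(iii) *$\mathbb E\min\{1,\gamma H\}\le C\gamma^\rho$.*

*Proof.* **Step 1. Construction.** Put $\gamma_0=\gamma/(2\sin\theta)$ and

$$M(\omega)=\mathrm i\omega+\tau\sqrt{\gamma_0^2+\omega^2}.$$

For $a>0$, let $\eta_a$ be the stable probability law on $(0,\infty)$ with Laplace transform $b\mapsto e^{-a\sqrt b}$. Define a positive mixture of Gaussian laws by

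$$\nu=\int_0^\infty e^{-t}\int e^{-r\gamma_0^2}\,\mathcal N(-t,2r)\,\eta_{\tau t}(dr)\,dt.$$

For imaginary $\xi$ and for $\xi=\pm\gamma/2$,

$$\int e^{\xi v}\nu(dv)=\Big(1+\xi+\tau\sqrt{\gamma_0^2-\xi^2}\Big)^{-1}.$$

The values at $\xi=\mathrm i\omega$, $\gamma/2$ and $-\gamma/2$ are $(1+M(\omega))^{-1}$, $(1+\gamma)^{-1}$ and $1$.

Let $c_\gamma=\int_0^1e^{\gamma s}ds$ and $b_0=(\sum_{j\ne0}j^{-4})^{-1}$. Set $p=(p'+p'')/2$, where

$$p'_j=\frac1{c_\gamma}\int_0^1e^{\gamma s}\int\mathbf 1_{\{\lfloor s+v\rfloor=j\}}e^{\gamma v/2}\nu(dv)\,ds,\qquad p''_j=b_0j^{-4}\min\{1,e^{\gamma j}\},\quad p''_0=0.$$

Then $\sum p'_j=(1+\gamma)^{-1}$. Since $\int_0^1e^{\gamma(s+v-\lfloor s+v\rfloor)}ds=c_\gamma$, we also have $\sum p'_je^{-\gamma j}=1$. Finally, $\sum p''_je^{-\gamma j}=\sum p''_j<1$. This proves (i).

By the Cauchy–Schwarz inequality, the operator $(Px)_t=\sum_jp_jx_{t+j}$ on the weighted space $\ell_2(e^{\gamma t})$ satisfies

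$$\|P\|\le\sum p_je^{-\gamma j/2}<1. \tag{3.2}$$

**Step 2. Proof of (ii).** By mollification and dominated convergence, we may assume that $A$ is $C^1$, still with $A0=0$. Put $x(s)=x_{\lfloor s\rfloor}$. For $h\ge0$, define $e^{\gamma s/2}X(s,h)$ by applying to $e^{\gamma s/2}x(s)$ the Fourier multiplier

$$\frac{1}{1+M(\omega)}\exp\Big[-h\Big(\frac{\gamma}{2\tau}+\sqrt{\gamma_0^2+\omega^2}\Big)\Big].$$

Since $\gamma_0^2=\gamma^2/4+\gamma^2/(4\tau^2)$, we have

$$\tau(X_{ss}+X_{hh})+\gamma(\tau X_s+X_h)=0\quad(h>0),\qquad X+X_s-\tau X_h=x\quad(h=0).$$

Consequently, with $A'=A'(X)$, inequality (2.2) gives

$$\begin{aligned}&\partial_s\big(e^{\gamma s}\langle\tau X_s+X_h,AX\rangle\big)-\partial_h\big(e^{\gamma s}\langle X_s-\tau X_h,AX\rangle\big)\\&\quad=e^{\gamma s}\big[\tau\langle X_s,A'X_s\rangle+\tau\langle X_h,A'X_h\rangle+\langle X_h,A'X_s\rangle-\langle X_s,A'X_h\rangle\big]\ge0.\end{aligned}$$

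For $h>0$, the function $X$ and all its derivatives lie in $L_2(e^{\gamma s}ds)$, so the first term on the left integrates to zero in $s$. Hence

$$h\mapsto\int e^{\gamma s}\langle X_s-\tau X_h,AX\rangle\,ds$$

is nonincreasing. It tends to $0$ at infinity, and is therefore nonnegative.

As $h\downarrow0$, we have $X\to X_0:=X(\cdot,0)$ and $X_s-\tau X_h\to x-X_0$ in $L_2(e^{\gamma s}ds)$. By monotonicity,

$$\int e^{\gamma s}\langle x-X_0,Ax\rangle\,ds\ge\int e^{\gamma s}\langle x-X_0,AX_0\rangle\,ds\ge0.$$

Since $X_0(s)=\int x(s+v)e^{\gamma v/2}\nu(dv)$, this is (3.1) for $p'$. For $p''$, the left side of (3.1) equals

$$\sum_t\sum_{j>0}e^{\gamma t}p''_j\langle x_t-x_{t+j},Ax_t-Ax_{t+j}\rangle+\Big(1-\sum p''_j\Big)\sum_te^{\gamma t}\langle x_t,Ax_t\rangle,$$

which is also nonnegative.

**Step 3. Proof of (iii).** For $|\omega|\le\pi$, put

$$f(\omega)=1-\sum p_je^{-\gamma j/2}e^{\mathrm ij\omega},\qquad\Omega=\gamma+|\omega|.$$

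The function $\chi(s)=c_\gamma^{-1/2}e^{\gamma s/2}\mathbf 1_{[0,1)}(s)$ has orthonormal integer translates, so $\sum_l|\hat\chi(\omega+2\pi l)|^2=1$. Moreover,

$$p'_je^{-\gamma j/2}=\iint\chi(s)\chi(s+v-j)\,ds\,\nu(dv),\qquad|\hat\chi(\omega)|^2=\frac{|e^{\gamma/2-\mathrm i\omega}-1|^2}{c_\gamma(\gamma^2/4+\omega^2)}.$$

Periodization now gives

$$2f(\omega)=\sum_{l\in\mathbb Z}\Big(|\hat\chi|^2\frac{M}{1+M}\Big)(\omega+2\pi l)+b_0\sum_{j\ne0}\frac{1-e^{-\gamma|j|/2}\cos j\omega}{j^4}.$$

Every term has nonnegative real part, and the term $l=0$ has real part at least $c\Omega$. The weights with $l\ne0$ sum to $O(\Omega^2)$, we have $|M/(1+M)|\le1$, and the last sum is $O(\gamma+\omega^2)$. Thus

$$\operatorname{Re}f\ge c\Omega,\qquad2f(\omega)=\tau|\omega|+\mathrm i\omega+O(\gamma+\omega^2).$$

In particular, $f/\Omega$ stays in a fixed compact subset of the open right half-plane. It follows that

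$$\log f=\log\frac{\Omega}{2\cos\theta}+\mathrm i\Big(\frac\pi2-\theta\Big)\operatorname{sgn}\omega+O\Big(\frac\gamma\Omega+|\omega|\Big).$$

For $r=e^{-\gamma}$, we likewise have $\log(1-re^{\mp\mathrm i\omega})=\log\Omega\pm\frac{\mathrm i\pi}2\operatorname{sgn}\omega+O(\gamma/\Omega+|\omega|)$. Since $(2\rho-1)\pi/2=\pi/2-\theta$,

$$\log f=\text{const}+\rho\log(1-re^{-\mathrm i\omega})+(1-\rho)\log(1-re^{\mathrm i\omega})+O\Big(\frac\gamma\Omega+|\omega|\Big).$$

Multiply by $-\sum_{j\ge1}r^je^{\mathrm ij\omega}$, which is $O(1/\Omega)$, and average over $[-\pi,\pi]$. The error term contributes $O(1)$. By (3.2), $-\log f=\sum_kk^{-1}\mathbb Ee^{(\mathrm i\omega-\gamma/2)Y_k}$, so

$$\sum_{k\ge1}\frac1k\mathbb E[e^{\gamma Y_k/2};Y_k<0]=-\rho\log(1-r^2)+O(1).$$

Lemma 2.3 yields $\mathbb E(1-e^{-\gamma H/2})\le C\gamma^\rho$, which implies (iii). ∎

**Lemma 3.2.** *For every $N\ge1$ there are $n\le N$ and numbers $w_k>0$, $a_{kj}\ge0$ $(1\le j\le k\le n)$ and $\beta_{kj}\ge0$ $(j<k)$, depending only on $\theta$ and $N$, such that*

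$$\sum_kw_k=1,\qquad\sum_{j\le k}a_{kj}=1,\qquad w_ka_{kk}\Big(1+\sum_{j<k}\beta_{kj}\Big)\le\delta_N:=CN^{-2\rho}, \tag{3.3}$$

*and the following holds. Let $A$ be $\theta$-angle-bounded on any Banach space $E$, and let $y_1,\dots,y_n\in E$. Define recursively*

$$\begin{cases}T_kz=a_{kk}z+\sum_{j<k}a_{kj}x_j,\\ A_kz=AT_kz+\sum_{j<k}\beta_{kj}(AT_kz-Ax_j),\\ x_k=T_ky_k.\end{cases} \tag{3.4}$$

*Then*

$$\sum_kw_k\langle y_k-u,A_ky_k-Au\rangle\ge0\qquad\text{for all }u\in E. \tag{3.5}$$

Here $T_k$ is a relaxation, and $A_k$ adds inertia to the operator values. By (3.3), $w_kA_k$ is $L\delta_N$-Lipschitz.

*Proof.* If $N<25$, take $n=w_1=a_{11}=1$. Otherwise, let $\kappa=2^K$ be the largest power of two with $25\kappa\le N$, and use the walk of Lemma 3.1 with $\gamma=1/\kappa$. Put

$$S=\bigcup_{l=0}^K\{t\in2^l\mathbb Z:-6\kappa(l+1)\le t\le0\}=\{t_1<\dots<t_n\}.$$

Then $n\le1+24\kappa\le N$. Write $S_k=\{t_1,\dots,t_k\}$. For $i,j\le k$, let $R^k_{ij}$ be the probability that the walk from $t_i$ returns to $S_k$ at a positive time and does so first at $t_j$. Set

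$$Q^k_{ij}=e^{\gamma t_i}(\mathbf 1_{\{i=j\}}-R^k_{ij}).$$

**Step 1. A finite inequality.** Assign the value $x_i-u$ to $t_i$. Extend this data to $\mathbb Z$ so that the resulting sequence agrees off $S$ with its image under $P$. By (3.2), the extension is a convergent Neumann series in $\ell_2(e^{\gamma t})$. Its value is the expectation of the data at the first visit to $S$, counted as zero if there is no visit.

Apply (3.1) to a finite-dimensional compression of $A(u+\cdot)-Au$. This gives

$$\sum_{i,j}Q^n_{ij}\langle x_j-u,Ax_i-Au\rangle\ge0. \tag{3.6}$$

**Step 2. Factorization.** The Markov property gives $R^{k-1}_{ij}=R^k_{ij}+R^k_{ik}R^k_{kj}/(1-R^k_{kk})$. Hence, with $d_k=Q^k_{kk}$,

$$Q^n_{ij}=\sum_{k\ge\max\{i,j\}}Q^k_{ik}Q^k_{kj}/d_k. \tag{3.7}$$

Put $r_k=\sum_jQ^k_{kj}$ and $r_k^*=\sum_iQ^k_{ik}$. The number $e^{-\gamma t_k}r_k$ is the probability of no return to $S_k$, so $r_k>0$. By reversing paths, $e^{-\gamma t_k}r^*_k$ is the same probability for the walk with steps $p^*_{-j}=p_je^{-\gamma j}$. Lemma 3.1(i) shows that $r_k^*>0$.

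Let $W=\sum_{i,j}Q^n_{ij}$ and, for $j<k$, define

$$a_{kk}=\frac{r_k}{d_k},\qquad a_{kj}=-\frac{Q^k_{kj}}{d_k},\qquad\beta_{kj}=-\frac{Q^k_{jk}}{r_k^*},\qquad w_k=\frac{r_kr_k^*}{d_kW}.$$

These numbers are nonnegative, $\sum_ja_{kj}=1$, and $\sum w_k=1$ by (3.7). Relations (3.4) say that

$$r_ky_k=\sum_jQ^k_{kj}x_j,\qquad r_k^*A_ky_k=\sum_iQ^k_{ik}Ax_i.$$

Substituting (3.7) in (3.6) therefore proves (3.5).

**Step 3. Size of the coefficients.** The set $S$ contains all integers in $[-\kappa,0]$, and the walk dies at its first step with probability at least $\gamma/4$. Thus $W\ge1/(4e)$, and

$$w_ka_{kk}\Big(1+\sum_{j<k}\beta_{kj}\Big)=\frac{d_ka_{kk}^2}W\le4e\cdot e^{\gamma t_k}a_{kk}^2.$$

Since $\gamma\le50/N$, it remains to show that $e^{\gamma t_k}a_{kk}^2\le C\gamma^{2\rho}$.

Observe that $a_{kk}$ is the probability that the walk from $t_k$ never visits $S_{k-1}$. Let $l=\lfloor|t_k|/(6\kappa)\rfloor$, so that $e^{\gamma t_k}\le e^{-6l}$. If $l\ge K$, this is at most $\gamma^2$ and we are done.

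If $l<K$, put $b=2^{l+1}\le\kappa$. All multiples of $b$ in $[t_k-2\kappa,0]$ belong to $S$. The successive strict minima of the walk are $t_k-H_1,\ t_k-H_1-H_2,\dots$, where the $H_i$ are independent copies of $H$. Let $\sigma\ge1$ be the first index at which this sequence lies in $S$ or below $t_k-\kappa$.

Until it stops, each step lands in $S$ with conditional probability at least $\min_{1\le j\le b}p_{-j}\ge cb^{-4}$. Hence $\mathbb E\sigma\le Cb^4$. If the walk never visits $S_{k-1}$, then $\sum_{i\le\sigma}\min\{1,\gamma H_i\}\ge1$. Wald's identity and Lemma 3.1(iii) give $a_{kk}\le Cb^4\gamma^\rho$. Therefore

$$e^{\gamma t_k}a_{kk}^2\le C(2^8e^{-6})^l\gamma^{2\rho}\le C\gamma^{2\rho}.\qquad∎$$

**Remark 3.1.** The parameters can be computed before $A$ is evaluated. The matrix $(I-R^n)^{-1}$ has entries $\Gamma(t_j-t_i)$, where $\Gamma(t)=\frac{e^{\gamma t/2}}{2\pi}\int_{-\pi}^\pi e^{-\mathrm it\omega}f(\omega)^{-1}d\omega$, and (3.7) is Gaussian elimination.

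### 3.2. Relaxed inertial Tseng-type algorithm

**Theorem 3.1.** *Let $E$ be smooth and $q$-uniformly convex, $2\le q<\infty$, with $\mu$ as in Lemma 2.2. Let $A$ be $L$-Lipschitz and $\theta$-angle-bounded, and let $B$ be maximal monotone. Given $N\ge1$ and $R>0$, put*

$$r=R(\mu N)^{-1/q},\qquad\Lambda=\frac{2\mu r^{q-2}}{L\delta_N},\qquad\lambda_k=\Lambda w_k.$$

*With $v_1=0$ and $A_k$ defined by (3.4), compute for $k=1,\dots,n$*

$$\begin{cases}y_k=(J_q+\lambda_kB)^{-1}(J_qv_k-\lambda_kA_kv_k),\\ v_{k+1}=J_q^{-1}\big(J_qy_k-\lambda_k(A_ky_k-A_kv_k)\big).\end{cases} \tag{3.8}$$

*This uses at most $2N$ evaluations of $A$ and $N$ resolvents, and $\bar y=\sum w_ky_k$ satisfies*

$$G_R(\bar y)\le C\mu^{-2/q}LR^2N^{-s_q}.$$

*Proof.* There is $b_k\in By_k$ with $J_qv_k-J_qv_{k+1}=\lambda_k(A_ky_k+b_k)$. Put $\sigma=\|y_k-v_k\|$ and $\sigma'=\|y_k-v_{k+1}\|$. Since $\lambda_kA_k$ is $2\mu r^{q-2}$-Lipschitz,

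$$\phi_q(y_k,v_{k+1})+\phi_q(v_{k+1},y_k)=\langle y_k-v_{k+1},J_qy_k-J_qv_{k+1}\rangle\le2\mu r^{q-2}\sigma\sigma'.$$

By Lemma 2.2,

$$\phi_q(y_k,v_{k+1})-\phi_q(y_k,v_k)\le\mu(r^{q-2}\sigma^2-\sigma^q)+\mu(r^{q-2}\sigma'^2-\sigma'^q).$$

The right side is zero if $q=2$, and at most $2\mu r^q=2R^q/N$ otherwise. Sum (2.3) over $k$ and use (3.5). For every $u\in E$ and every starting point $v_1$, we obtain

$$\Lambda\sum_kw_k\langle y_k-u,Au+b_k\rangle\le\phi_q(u,v_1)+2R^q\,\mathbf 1_{\{q>2\}}. \tag{3.9}$$

Now let $v_1=0$, $\|u\|\le R$ and $b\in Bu$. Monotonicity of $B$ gives

$$\langle\bar y-u,Au+b\rangle\le\frac{3R^q}\Lambda=\frac32L\delta_NNr^2.$$

Since $2\rho-1+2/q=s_q$, the proof is complete. ∎

The same parameters give a method of Frank–Wolfe type [12] that needs no assumption on the norm.

**Theorem 3.2.** *Let $E$ be any real Banach space, let $D\subset E$ be closed and convex with diameter $\Delta\in(0,\infty)$, and let $A$ be $L$-Lipschitz and $\theta$-angle-bounded. Starting from $y_0\in D$, and with $A_k$ defined by (3.4), choose $y_k\in D$ so that*

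$$\langle y_k,A_ky_{k-1}\rangle\le\inf_{u\in D}\langle u,A_ky_{k-1}\rangle+L\delta_N\Delta^2/w_k,\qquad k=1,\dots,n.$$

*This uses at most $2N$ evaluations of $A$, and $\bar y=\sum w_ky_k\in D$ satisfies*

$$\sup_{u\in D}\langle\bar y-u,Au\rangle\le CL\Delta^2N^{-s_\infty}.$$

*Proof.* Since $w_kA_k$ is $L\delta_N$-Lipschitz, $w_k\langle y_k-u,A_ky_k\rangle\le2L\delta_N\Delta^2$ for $u\in D$. Summing and using (3.5) gives $\langle\bar y-u,Au\rangle\le2NL\delta_N\Delta^2$. ∎

### 3.3. A strongly convergent version

Let $q=2$, so that $\Lambda=2\mu/(L\delta_N)$ does not involve $R$. For $\varepsilon>0$, an *$\varepsilon$-cycle* from $v$ runs (3.8) with $v_1=v$, with $B+\varepsilon J$ in place of $B$, and with the least $N$ such that $\Lambda\varepsilon\ge4$. It returns

$$v^+=J^{-1}\Big(\sum w_kJy_k\Big).$$

Only resolvents of $B$ are needed, because $J+\lambda(B+\varepsilon J)=(1+\lambda\varepsilon)J+\lambda B$.

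**Theorem 3.3.** *Under the hypotheses of Theorem 3.1 with $q=2$, suppose that $J$ is Hölder continuous on the unit ball with exponent $\eta\in(0,1]$. Suppose that (1.1) is solvable, and let $u^*$ be its solution of least norm. For $i\ge1$, put $\varepsilon_i=2^{-i}L$, obtain $v^i$ by $\lceil i/\eta\rceil$ successive $\varepsilon_i$-cycles from $0$, and set*

$$z_i=\big(J+\lambda(B+\varepsilon_iJ)\big)^{-1}(Jv^i-\lambda Av^i),\qquad\lambda=\mu/L.$$

*Then $z_i\to u^*$ strongly and*

$$\operatorname{dist}\big(0,(A+B)z_i\big)\le CL\|u^*\|2^{-i}.$$

*Computing $z_1,\dots,z_i$ takes at most $Ci\,2^{i/s_2}$ evaluations. Here $C$ depends on $\theta$, $E$ and $\eta$.*

*Proof.* Let $u_\varepsilon$ be the zero of $A+B+\varepsilon J$. Monotonicity gives $\langle u_\varepsilon-u^*,Ju_\varepsilon\rangle\le0$, so $\|u_\varepsilon\|\le\|u^*\|$. As $\varepsilon\to0$, every weak cluster point solves (1.1) by maximal monotonicity, and hence equals $u^*$. Uniform convexity then gives $u_\varepsilon\to u^*$ strongly.

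During a cycle we have $b_k\in(B+\varepsilon J)y_k$, and therefore

$$\langle y_k-u_\varepsilon,Au_\varepsilon+b_k\rangle\ge\varepsilon\langle y_k-u_\varepsilon,Jy_k-Ju_\varepsilon\rangle\ge\varepsilon\phi_2(u_\varepsilon,y_k).$$

The function $\phi_2(u_\varepsilon,J^{-1}\cdot)$ is convex, so (3.9) yields

$$\phi_2(u_\varepsilon,v^+)\le\tfrac14\phi_2(u_\varepsilon,v). \tag{3.10}$$

Write $u=u_{\varepsilon_i}$ and $\sigma=(\phi_2(u,v^i)/\mu)^{1/2}$. Then $\|v^i-u\|\le\sigma\le C2^{-i/\eta}\|u^*\|$. Monotonicity of $B+\varepsilon_iJ$ gives

$$\langle z_i-u,Jv^i-Jz_i-\lambda(Av^i-Au)\rangle\ge0.$$

By (2.3), $\|z_i-u\|^2\le\sigma^2+\sigma\|z_i-u\|$, so $\|z_i-u\|\le2\sigma$. Thus $z_i\to u^*$. Moreover,

$$\lambda^{-1}(Jv^i-Jz_i)+Az_i-Av^i-\varepsilon_iJz_i\in(A+B)z_i.$$

By homogeneity and Hölder continuity of $J$, this vector has norm at most $CL\|u^*\|2^{-i}$. Finally, since $s_2=2\rho$, an $\varepsilon_i$-cycle has at most $C2^{i/s_2}$ steps. ∎

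### 3.4. Lower bounds

Put $\alpha=2\theta/\pi$, and let $q'$ be conjugate to $q\in[2,\infty]$. The difficult operator is a randomly smoothed obstacle problem.

**Lemma 3.3.** *For every $n\ge2$ there is a $\theta$-angle-bounded map $\Phi:\mathbb R^n\to[0,\infty)^n$ such that:*

(a) *$\|\Phi\xi-\Phi\xi'\|_{q'}\le L_n\|\xi-\xi'\|_q$, where $L_n=C(\log n)^{2-4/q}$;*

(b) *if $\xi_j=0$ for all $j\ge k$, then $\Phi_j(\xi)=0$ for all $j>k$;*

(c) *if $\xi_j\le-3$, then $\Phi_j(\xi)=0$;*

(d) *if $\xi_n\ge-1/12$, then $\|\Phi\xi\|_1\ge cn^{\alpha-1}$.*

*If $\theta=\pi/m$, then $\Phi$ is also $m$-cyclically monotone.*

*Proof.* **Step 1. A matrix.** Write $(1-z)^{-\alpha}=\sum_{l\ge0}g_lz^l$. The sequences $g_l$ and $\sigma_l=g_{l-1}-g_l=(1-\alpha)g_{l-1}/l$ are positive and decreasing. For $V=(V_0,\dots,V_n)$ and $1\le j\le n$, put

$$d_j=V_j-V_{j-1},\qquad F_j=\sum_{l=j}^ng_{l-j}d_l.$$

With $F_0=F_{n+1}=0$, define $(QV)_j=F_j-F_{j+1}$ for $0\le j\le n$. Explicitly,

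$$(QV)_0=-\sum_{l\ge1}g_{l-1}d_l,\qquad(QV)_j=d_j-\sum_{l>j}\sigma_{l-j}d_l\quad(j\ge1). \tag{3.11}$$

The rows and columns of $Q$ sum to zero. Its off-diagonal entries are nonpositive, and its diagonal entries are at most $2$. Thus $I-Q/2$ is doubly stochastic, hence a Euclidean contraction, and

$$\|QV\|_2^2\le4\langle V,QV\rangle. \tag{3.12}$$

For complex $V$, summation by parts gives

$$V^*QV=\sum_{j\le l}g_{l-j}d_l\overline{d_j}=\lim_{r\uparrow1}\frac1{2\pi}\int_{-\pi}^\pi(1-re^{\mathrm i\omega})^{-\alpha}\Big|\sum_jd_je^{-\mathrm ij\omega}\Big|^2d\omega.$$

It follows that

$$|\operatorname{Im}V^*QV|\le\tau\operatorname{Re}V^*QV. \tag{3.13}$$

**Step 2. The obstacle problem.** Given $y\in\mathbb R^n$, set $y_0=0$. With $e_0=(1,0,\dots,0)$, we seek $V$ such that

$$V\ge y,\qquad\varpi:=QV+e_0\ge0,\qquad\langle V-y,\varpi\rangle=0. \tag{3.14}$$

For a probability vector $\varpi$ on $\{0,\dots,n\}$, solve the triangular system $F_j=\sum_{l\ge j}\varpi_l$, $1\le j\le n$, with $V_0=0$. Call the solution $K\varpi$. It is linear in $\varpi$ and satisfies $QK\varpi+e_0=\varpi$.

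By Brouwer's theorem, the variational in equality for $\varpi\mapsto K\varpi-y$ on the simplex has a solution. This solution is supported where $y-K\varpi$ is maximal. Hence

$$V=K\varpi+\max_j(y-K\varpi)_j\,\mathbf 1$$

solves (3.14), and every solution has this form. For two solutions with obstacles $y,y'$, complementarity and (3.12) give

$$\langle y-y',\varpi-\varpi'\rangle\ge\langle V-V',\varpi-\varpi'\rangle\ge\tfrac14\|\varpi-\varpi'\|_2^2. \tag{3.15}$$

So $\varpi(y)$ and $V(y)$ are unique and Lipschitz, and $\Psi(y)=(\varpi_1,\dots,\varpi_n)$ is monotone.

Consider a point where $\varpi$ and $V$ are differentiable. For each $j$, one of the nonnegative functions $\varpi_j$ and $V_j-y_j$ vanishes there, and so has zero derivative. Consequently,

$$\langle v,\Psi'(y)u\rangle=\langle V'(y)v,QV'(y)u\rangle.$$

By (3.13) and Lemma 2.1, $\Psi$ is $\theta$-angle-bounded.

If $\theta=\pi/m$, complementarity along a cycle of length $m$ gives

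$$\sum_i\langle y^i-y^{i+1},\Psi y^i\rangle\ge\sum_i\langle V^i-V^{i+1},QV^i\rangle.$$

The discrete Fourier transform writes the right side as a sum of terms $(1-\zeta)Z^*QZ$ with $\zeta^m=1$. Each has nonnegative real part by (3.13), since $|\arg(1-\zeta)|\le\pi/2-\pi/m$ for $\zeta\neq1$. Thus $\Psi$ is $m$-cyclically monotone.

We need two more facts. Backward induction in (3.11) gives $d_j\ge\varpi_j\ge0$ for $j\ge1$, and then $d_j\le F_j\le1$. As $V_j=y_j$ on the support of $\varpi$, we have for $j\ge1$

$$\varpi_j>0\ \Longrightarrow\ y_j>\max_{0\le i<j}y_i\quad\text{and}\quad y_j\ge\max_iy_i-n. \tag{3.16}$$

Next, write $(1-z)^{\alpha-1}=\sum g'_lz^l$, so that $0<g'_{j-1}\le Cj^{-\alpha}$. Inverting the triangular system gives

$$V_n-V_0=\sum_{j=1}^ng'_{j-1}F_j\le Cn^{1-\alpha}F_1.$$

Either $\varpi_0=0$, in which case $F_1=1$, or $V_0=0$. Hence

$$y_n\ge\tfrac14\ \Longrightarrow\ \|\Psi y\|_1=F_1\ge cn^{\alpha-1}. \tag{3.17}$$

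**Step 3. Smoothing.** Let $\lambda=2\log n$, and let $\eta_1,\dots,\eta_n$ be independent with density $\frac\lambda2e^{-\lambda|t|}$. Let $D$ be the diagonal matrix with entries

$$D_j=\exp(\max\{-1,\min\{\eta_j,1\}\})\in(\tfrac13,3).$$

Define

$$y_j(\xi)=D_j\xi_j+1-\frac j{2n},\qquad\Phi\xi=\mathbb E\,D\Psi(y(\xi)).$$

The map $\Phi$ inherits angle-boundedness and, when $\theta=\pi/m$, $m$-cyclic monotonicity. Properties (b) and (c) follow from (3.16), and (d) follows from (3.17).

**Claim.** The support $I(\xi)$ of $\Psi(y(\xi))$ satisfies $\mathbb E|I(\xi)|\le C\log^2n$.

*Proof of claim.* The probability that some $|\eta_j|$ exceeds $1$ is at most $1/n$. At an additive cost of $1$, we may therefore take $D_j=e^{\eta_j}$. Put $Z_j=e^{\eta_j}\xi_j$. By (3.16), every $j\in I(\xi)$ satisfies

$$Z_j>-1,\qquad Z_j>Z_i+\frac1{2n}\quad(1\le i<j),\qquad Z_j\ge\max_iZ_i-n-1.$$

Let $b=e^{1/\lambda}$. Replacing a single $Z_j$ by $b^{\pm1}Z_j$ increases the probability of any event by a factor of at most $e$.

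Consider an interval $[t,t')$, where $t'=bt$ if $t>0$ and $t'=t/b$ if $t<0$. Then

$$\begin{aligned}\mathbb P\big(j\in I(\xi),\,Z_j\in[t,t')\big)&\le\mathbb P(Z_j\ge t,\ Z_i<t'\text{ for }i<j)\\&\le e\,\mathbb P(Z_j\ge t',\ Z_i<t'\text{ for }i<j).\end{aligned}$$

The last events are disjoint for different $j$, so this interval contributes at most $e$ to $\mathbb E|I(\xi)|$. The set $[-1,-\frac1{2n}]\cup[\frac1{2n},(n+1)\lambda]$ is covered by $O(\log^2n)$ such intervals. At most three indices in $I(\xi)$ have $|Z_j|\le\frac1{2n}$.

Finally, if $j\in I(\xi)$ and $Z_j>(n+1)\lambda$, then $bZ_j>\max_{i\ne j}Z_i$. These indices contribute at most $e\sum_j\mathbb P(Z_j>\max_{i\ne j}Z_i)\le e$. This proves the claim.

To prove (a), put $I=I(\xi)\cup I(\xi')$ and $h=\Psi(y(\xi))-\Psi(y(\xi'))$. The vector $h$ is supported on $I$, so (3.15) gives $\|h\|_2\le12\|(\xi-\xi')_I\|_2$. Two applications of Hölder's inequality yield

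$$\|Dh\|_{q'}\le36|I|^{1-2/q}\|\xi-\xi'\|_q.$$

Take expectations, and apply Jensen's inequality and the claim. ∎

A *deterministic algorithm with $N$ evaluations* chooses each evaluation point in $E$, and then its output, as an arbitrary function of the preceding values of $A$.

**Theorem 3.4.** *Let $2\le q\le\infty$, and suppose that $E^*$ contains a 2-isomorphic copy of $\ell_{q'}^d$ for every $d$. Let $B=0$ and $L,R>0$. For every deterministic algorithm with $N\ge2$ evaluations, there is an $L$-Lipschitz $\theta$-angle-bounded operator $A$, with a zero of norm at most $R$, for which the output $\hat x$ satisfies*

$$G_R(\hat x)\ge\frac{cLR^2N^{-s_q}}{(\log N)^{2-4/q}},\qquad\|A\hat x\|\ge\frac{cLRN^{-s_q}}{(\log N)^{2-4/q}}.$$

*If $\theta=\pi/m$, the operator can be taken $m$-cyclically monotone.*

*Proof.* Put $n=N+1$, and divide a copy of $\ell_{q'}^{n(n+1)}$ into $n$ coordinate blocks of dimension $n+1$. Normalize the embedding so that, whenever $f_j$ is the image of a unit vector in block $j$,

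$$\|a\|_{q'}\le\Big\|\sum a_jf_j\Big\|\le2\|a\|_{q'}\qquad(a\in\mathbb R^n).$$

The map $Ux=(\langle x,f_j\rangle)_j$ then has norm at most $2$ into $\ell_q^n$. By duality, each $\xi\in\mathbb R^n$ has a preimage of norm at most $2\|\xi\|_q$. Put $t=6n^{1/q}/R$ and

$$Ax=\frac L{4tL_n}U^*\Phi(tUx).$$

This operator is $L$-Lipschitz and has the monotonicity properties of $\Phi$. Every point of $[-3,3]^n$ equals $tUu$ for some $u$ with $\|u\|\le R$. By (c), the point $(-3,\dots,-3)$ supplies a zero of $A$.

We choose the $f_j$ while the algorithm runs. On receiving its $k$th point $x^k$, choose $f_k$ in block $k$ vanishing at $x^1,\dots,x^k$. The later functionals will also vanish at $x^k$. By (b), $Ax^k$ is therefore determined by $f_1,\dots,f_k$, and we return this value. Treat $\hat x$ as $x^n$. The resulting operator agrees with all the answers, and $(U\hat x)_n=0$.

Choose $u$ with $\|u\|\le R$ and $tUu=(-3,\dots,-3,-1/12)$. By (c) and (d), only the last coordinate of $\Phi(tUu)$ is nonzero, and it is at least $cn^{\alpha-1}$. Thus

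$$G_R(\hat x)\ge\langle\hat x-u,Au\rangle\ge\frac{cLn^{\alpha-1}}{t^2L_n}.$$

Also, by (d),

$$\|A\hat x\|\ge\frac L{4tL_n}n^{-1/q}\|\Phi(tU\hat x)\|_1\ge\frac{cLn^{\alpha-1-1/q}}{tL_n}.$$

Substituting $t$ and $L_n$ proves both bounds. ∎

### 3.5. Corollaries

Take $B=0$. Let $\mathcal E_N(E,\theta)$ be the infimum, over deterministic algorithms with $N\ge2$ evaluations, of the worst value of $G_R(\hat x)/(LR^2)$. The worst case is over $L$-Lipschitz $\theta$-angle-bounded operators with a zero of norm at most $R$.

**Corollary 3.1.** *Let $E=L_p[0,1]$ or $\ell_p$. Put $q=\max\{p,2\}$ if $1<p<\infty$, and $q=\infty$ if $p\in\{1,\infty\}$. With constants depending only on $p$ and $\theta$,*

$$\frac{cN^{-s_q}}{(\log N)^{2-4/q}}\le\mathcal E_N(E,\theta)\le CN^{-s_q}.$$

*Proof.* For $1<p<\infty$, the space is smooth and $q$-uniformly convex, so Theorem 3.1 gives the upper bound. For $p\in\{1,\infty\}$, apply Theorem 3.2 to the ball of radius $R$.

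The hypothesis of Theorem 3.4 holds for $1<p\le2$ by Dvoretzky's theorem. For $2<p\le\infty$, it holds because $E^*$ contains $\ell_{p'}$. For $p=1$, it holds because $\ell_1^d$ embeds isometrically in $\ell_\infty^{2^d}$. ∎

Dvoretzky's theorem gives the hypothesis of Theorem 3.4 with $q=2$ in every infinite-dimensional space. This yields the exact order in the infinite-dimensional spaces considered in [1].

**Corollary 3.2.** *If $E$ is infinite-dimensional, smooth and 2-uniformly convex, then*

$$cN^{-2+2\theta/\pi}\le\mathcal E_N(E,\theta)\le C\mu^{-1}N^{-2+2\theta/\pi}.$$

## 4. Applications

### 4.1. Application to cyclically monotone operators

By Lemma 2.1 and the last assertion of Theorem 3.4, both corollaries remain valid for the class of $m$-cyclically monotone Lipschitz operators, $m\ge3$, with $\theta=\pi/m$. The optimal deterministic exponents for the restricted gap in $L_p[0,1]$ and $\ell_p$ are as follows.

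| Range of $p$ | $m$-cyclically monotone | $m=3$ |
|---|---|---|
| $1<p\le2$ | $2-2/m$ | $4/3$ |
| $2<p<\infty$ | $1+2/p-2/m$ | $1/3+2/p$ |
| $p=1,\infty$ | $1-2/m$ | $1/3$ |

In particular, monotonicity along triangles already gives the rate $O(N^{-1/3})$ for Lipschitz variational inequalities on bounded closed convex sets, whatever the norm and the dimension.

### 4.2. Application to $J$-fixed points

Let $E$ be smooth and 2-uniformly convex, and let $T:E\to E^*$ be $L$-Lipschitz with $-T$ $\theta$-angle-bounded. The unique solution $u$ of $Ju=Tu$ is the point $u_\varepsilon$ of Section 3.3 for $A=-T$, $B=0$ and $\varepsilon=1$.

The proof of (3.10) uses neither the Hölder continuity of $J$ nor the solvability of (1.1). Hence $k$ cycles from $0$ produce a point $v$ with

$$\|v-u\|\le(2\mu)^{-1/2}2^{-k}\|u\|.$$

Each cycle costs $O\big(1+(L/\mu)^{\pi/(2\pi-2\theta)}\big)$ evaluations of $T$, which is sublinear in $L/\mu$.

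### 4.3. Conclusion

For Lipschitz operators with a known angle $\theta\in(0,\pi/2)$, relaxation and inertia give Tseng's algorithm the exponent $1+2/q-2\theta/\pi$ in smooth $q$-uniformly convex spaces. Together with the projection-free variant, this attains the optimal deterministic exponent for the restricted gap in every $L_p[0,1]$ and $\ell_p$.

For $p=1$ and $p>2$, a logarithmic factor remains between our bounds. We have not treated randomized algorithms, an unknown angle, or the additional fixed point constraint of [1].
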